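\documentclass[11pt,letterpaper]{article}
\usepackage[scale=0.8,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,booktabs}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\expect}{\mathsf{E}}
\DeclareMathOperator{\prob}{Prob}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{How Long a Window? A Phase Transition for\\ Extrapolated Projections with Generalized Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what the Adaptive Projection-based Generalized Thresholding (APGT) algorithm does with a long window of noisy data, when many of its hyperslabs miss the unknown sparse vector. Let $L$ be the dimension, $q$ the window length, $p$ the probability of a miss, and $\lambda\in(0,2)$ the relaxation factor. For Gaussian inputs and noise, and $q$ proportional to $L$, there is a sharp transition at $pq=2L/\lambda$. Three results describe it. First, below the threshold APGT converges linearly to an error that vanishes as $L\to\infty$, for a wide class of thresholding rules. The same recursion without thresholding never does so. Second, above the threshold the error does not vanish, even if the sparsity level is known and the algorithm starts at the true vector. For hyperplanes, hard thresholding, $\lambda=1$ and a sufficiently strong signal, the squared error tends to $\sigma^2(q-2L)_+/(q+2L)$, where $\sigma^2$ is the noise variance. More data can therefore give a worse estimate. Third, at the threshold the squared error is on the scale $L^{-1/2}$, with a limit law given by the top eigenvalue of a Gaussian orthogonal matrix ensemble.
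\end{abstract}

\section{Introduction}

Set theoretic online learning turns each measurement into a convex set, usually a hyperslab, and moves the estimate toward the most recent $q$ of these sets. Averaged projections make short steps, so the average is lengthened by a data-dependent \textit{extrapolation} coefficient \cite{Pierra,Combettes,YamadaOgura}. Slavakis, Kopsinis, Theodoridis and McLaughlin \cite{SKTM} followed this step by a \textit{Generalized Thresholding (GT)} operator, which keeps the $K$ largest entries of a vector and shrinks the others. The resulting scheme is APGT.

The extrapolation coefficient is designed for sets with a common point, and the analysis in \cite{SKTM} assumes that the active hyperslabs share a sparse one. The experiments in \cite{SKTM}, however, use Gaussian noise and hyperslabs of which about $19\%$ exclude the true vector. The algorithm works well there, and a larger $q$ is regarded as costing only computation. This raises the question studied here: \textit{is a longer window harmless, and if it is not, how long can the window be?}

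The answer has three parts. First, APGT does not need the true vector to be feasible. If the expected number of hyperslabs in the window that miss it is a fixed fraction, less than one, of $2L/\lambda$, then APGT reaches the minimax rate of sparse regression. This holds for rules with a dead zone and for rules with a sparse output, whatever they do to the remaining entries. With the correct sparsity level, APGT is asymptotically equivalent to an estimator that knows the support.

Second, the count $2L/\lambda$ is exact. Beyond it the true vector repels the iterates. For windows just past the threshold, and for all longer windows in the case of hyperplanes with $\lambda\geq1$ and a strong signal, the estimates jump back and forth across the true vector at a distance which we compute.

Third, the transition takes place over a range of $O(\sqrt L)$ window lengths, and we find the limit law of the error inside that range.

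Section~\ref{sec:problem} fixes the model and reviews earlier work. Section~\ref{sec:maps} introduces the thresholding rules and a scalar map that governs the error. The algorithm and the theorems appear in Section~\ref{sec:algo}, and Section~\ref{sec:numbers} evaluates their constants. All proofs are in the appendices.

\section{Problem Statement and Related Work}\label{sec:problem}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{\bm x}_0$ for the number of nonzero entries of $\bm x$, and $\norm{\bm x}_{(s)}$ for the Euclidean norm of its $s$ largest entries in magnitude. The data are
\[
y_i=\bm u_i^\top\bm a_*+v_i,\qquad \bm u_i\sim\mathcal N(\bm 0,\bm I_L),\quad v_i\sim\mathcal N(0,\sigma^2),
\]
with all $\bm u_i$ and $v_i$ independent. We take $\sigma=1$; in general, errors, signal amplitudes and thresholds are measured in units of $\sigma$. Let $K_*\coloneqq\norm{\bm a_*}_0$, and let $M_*$ be the subspace of vectors that vanish off the support of $\bm a_*$. Every vector splits as $\bm x=\bm x^\circ+\bm x^\perp$, with $\bm x^\circ\in M_*$ and $\bm x^\perp$ orthogonal to $M_*$.

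For a fixed $\epsilon\geq0$, the $i$-th hyperslab is $S_i\coloneqq\{\bm a:|y_i-\bm u_i^\top\bm a|\leq\epsilon\}$. The projection onto it is
\[
P_i(\bm a)=\bm a+\frac{\psi(y_i-\bm u_i^\top\bm a)}{\norm{\bm u_i}^2}\,\bm u_i,\qquad \psi(r)\coloneqq\sign(r)(|r|-\epsilon)_+ .
\]
It misses $\bm a_*$ with probability $p\coloneqq\prob\{|v_i|>\epsilon\}>0$.

The convergence theorems of \cite{YamadaOgura,SKTM} rest on nonempty intersections, and the stochastic analysis of \cite{Chouvardas} assumes bounded noise. Results without feasibility are found in the literature on Polyak's step, of which the extrapolated step is an instance with target value zero. Polyak \cite{Polyak} showed that a target below the true minimum still brings the best iterate into a neighborhood of the optimum, of a size set by the mismatch. Orabona and D'Orazio \cite{OD} proved that, without constraints and under smoothness and growth conditions, such a target makes the minimizer unstable. They also constructed cycles.

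For sparse problems, iterative hard thresholding with a tuned constant step attains the statistical rate \cite{JTK}. Qiao and Maros \cite{QM} observed that the full gradient norm makes Polyak's step short in high dimension, and they replaced it by the norm of a thresholded gradient. Their guarantees need either an accurate target or an outer loop that searches for one, following \cite{HK}.

The papers \cite{OD,QM} are the closest to this one. In our setting the target stays wrong by a constant. We show that the shortening seen in \cite{QM} removes the instability seen in \cite{OD}, up to an exact ratio of samples to dimension. Period-two orbits past a stability limit are familiar for constant steps \cite{ChenBruna}; here it is the amount of data that drives the step across the limit. The comparison of a sample recursion with a population map, used in our proofs, is a standard device; see, e.g., \cite{BWY}.

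\section{Sparsifying GT Mappings and the Radial Map}\label{sec:maps}

As in \cite{SKTM}, $J_{\bm x}^{(K)}$ denotes the indices of the $K$ largest entries of $\bm x$ in magnitude, with ties broken by index.

\begin{definition}[Sparsifying GT mappings]\label{def:GT}
Let $1\leq K\leq\bar K$ and $\theta\in(0,\infty]$. A mapping $T:\Real^L\to\Real^L$ is of \textit{type} $(K,\bar K,\theta)$ if, for all $\bm x$ and $l$,
\begin{enumerate}
\item $T(\bm x)_l=x_l$ when $l\in J_{\bm x}^{(K)}$;
\item $T(\bm x)_l$ lies between $0$ and $x_l$;
\item $T(\bm x)_l=0$ when $l\notin J_{\bm x}^{(\bar K)}$ and $|x_l|<\theta$.
\end{enumerate}
\end{definition}

Every GT operator has the first two properties. Hard thresholding to $K$ entries is of type $(K,K,\infty)$. A rule that shrinks $P$ further entries and discards the rest is of type $(K,K+P,\infty)$. GT operators built on the soft, SCAD or bridge rule with a fixed parameter are of type $(K,K,\theta)$, where $(-\theta,\theta)$ is the dead zone. Neither continuity nor monotonicity is required.

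\begin{definition}[The radial map]\label{def:radial}
Fix $\beta>0$ and $\lambda\in(0,2)$, and let $\zeta\sim\mathcal N(0,1)$. For $w,t\geq0$ put
\begin{gather*}
A(w)\coloneqq\expect\psi(\sqrt{1+w}\,\zeta)^2,\qquad B(w)\coloneqq\prob\{\sqrt{1+w}\,|\zeta|>\epsilon\},\\
k(w)\coloneqq\frac1{\beta B(w)}+\frac{wB(w)}{A(w)},\qquad m(w)\coloneqq1-\frac{\lambda}{k(w)},\qquad F(t)\coloneqq t\,|m(t^2)| .
\end{gather*}
The \textit{critical ratio} is $\beta_c\coloneqq2/(\lambda p)$.
\end{definition}

In words, with a window of length $\beta L$ the extrapolated step multiplies a sparse error of squared norm $w$ by about $m(w)$, and adds a perturbation that is spread thinly over all coordinates. Note that $B(0)=p$ and $m(0)=1-2\beta/\beta_c$.

\begin{lemma}[Properties of the radial map]\label{lem:radial}\mbox{}
\begin{enumerate}
\item If $\beta<\beta_c$, then $\sup_{w\geq0}|m(w)|<1$.
\item If $\beta\geq\beta_c$, the equation $k(t^2)=\lambda/2$ has a unique solution $t_*\geq0$, which is positive exactly when $\beta>\beta_c$. Moreover, $m(t^2)<-1$ for $t<t_*$, and $\sup_{t\geq t_0}|m(t^2)|<1$ for every $t_0>t_*$.
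\item Call $\beta>\beta_c$ \textit{tame} if $|F'(t_*)|<1$ and the $F$-orbit of every $t\in(0,t_*]$ converges to $t_*$. All $\beta>\beta_c$ close enough to $\beta_c$ are tame, and $t_*\to0$ as $\beta\downarrow\beta_c$. If $\epsilon=0$ and $\lambda\geq1$, then every $\beta>\beta_c$ is tame, and
\begin{equation}\label{eq:explicit}
t_*^2=\frac{\lambda\beta-2}{(2-\lambda)\beta+2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:radial}.
\end{proof}

\section{The APGT Algorithm and Its Phase Transition}\label{sec:algo}

\begin{algo}[APGT \cite{SKTM}]\label{algo}
At time $n\geq0$, let $\mathcal J_n\coloneqq\{n-q+1,\dots,n\}$ be the window and $\mathcal I_n\coloneqq\{i\in\mathcal J_n:\bm a_n\notin S_i\}$ its active part. Compute
\[
\mathcal M_n\coloneqq|\mathcal I_n|\,\frac{\sum_{i\in\mathcal I_n}\norm{P_i(\bm a_n)-\bm a_n}^2}{\norm{\sum_{i\in\mathcal I_n}(P_i(\bm a_n)-\bm a_n)}^2},\qquad
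\bm x_n\coloneqq\bm a_n+\frac{\mu_n}{|\mathcal I_n|}\sum_{i\in\mathcal I_n}\bigl(P_i(\bm a_n)-\bm a_n\bigr),
\]
with $\mu_n\coloneqq\lambda\mathcal M_n$, and with $\bm x_n\coloneqq\bm a_n$ if the last sum vanishes. Then set $\bm a_{n+1}\coloneqq T_n(\bm x_n)$.
\end{algo}

Since the subject is the error floor, the clock starts when the window is already full. We write $\bm e_n\coloneqq\bm a_*-\bm a_n$ and $\rho\coloneqq\sqrt{\bar K\log L/L}$.

\begin{assumption}\label{ass}
The dimension $L$ tends to infinity, while $\beta,\lambda,\epsilon,\theta$ are fixed.
\begin{enumerate}
\item\label{ass:size} $q=\beta L+O(\sqrt L)$, $K_*\leq K\leq\bar K$, and $\rho\to0$. Time runs up to $N$, an arbitrary fixed power of $L$.
\item\label{ass:rule} Each $T_n$ is of type $(K,\bar K,\theta)$ and may depend on the data up to time $n$. The initial point may depend on the data up to time $0$, and $\norm{\bm a_0}_0+\norm{\bm e_0}^2=O(\bar K)$. For example, $\bm a_0=\bm 0$ is allowed if $\bm a_*$ has bounded entries.
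\item\label{ass:exact} $\bar K=K=K_*\leq L^{1/3}$, and the nonzero entries of $\bm a_*$ have magnitude at least a fixed $a_{\min}>0$. We put $\Delta\coloneqq\min\{a_{\min}/2,\theta\}$.
\end{enumerate}
\end{assumption}

Positive constants $C,c$ depend only on the fixed parameters and may change from line to line. Each bound in the next two theorems holds with probability tending to one, simultaneously for all the indicated times $n\leq N$.

\begin{theorem}[Accuracy without feasibility]\label{thm:below}
Let Assumptions~\ref{ass}.\ref{ass:size} and \ref{ass}.\ref{ass:rule} hold.
\begin{enumerate}
\item If $\beta<\beta_c$, then $\norm{\bm e_n}\leq C\bigl(e^{-cn}\norm{\bm e_0}+\rho\bigr)$ for all $n$.
\item If $\mu_n$ is clipped to $\min\{\lambda\mathcal M_n,\,L|\mathcal I_n|/q\}$, the same bound holds for every $\beta$.
\item If all $T_n$ are replaced by the identity in Algorithm~\ref{algo}, then $\max\{\norm{\bm e_n},\norm{\bm e_{n+1}}\}\geq c$ for all $n$, for every $\beta$.
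\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:below}.
\end{proof}

When $\bar K=O(K_*)$ and $K_*\leq L^{1-c}$, the floor $\rho^2$ has the order of the minimax risk for $q$ samples \cite{RWY}. Clipping is a known safeguard for Polyak's step \cite{Loizou}. The next theorem shows that some safeguard is needed beyond $\beta_c$, even when the sparsity level is known.

\begin{theorem}[The transition]\label{thm:main}
Let all of Assumption~\ref{ass} hold.
\begin{enumerate}
\item\label{main:sub} Let $\beta<\beta_c$, and let $\hat{\bm a}_n$ be the oracle estimate that minimizes $\sum_{i\in\mathcal J_n}\norm{P_i(\bm a)-\bm a}^2$ over $M_*$. Then
\[
\norm{\bm a_n-\hat{\bm a}_n}\leq C\sqrt K\,\frac{\log L}{L}\qquad\text{for } n\geq C\log L .
\]
If $K$ is fixed, then along any deterministic sequence of such times $\sqrt q\,\bm e_n$ converges in law, in $M_*\cong\Real^K$, to $\mathcal N\bigl(\bm 0,A(0)p^{-2}\bm I_K\bigr)$.

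\item\label{main:super} Let $\beta>\beta_c$. Fix any $r\in(0,t_*)$ with $\max_{[0,r]}F<\Delta$; every small $r$ qualifies. Then every stretch of $C\log^2L$ consecutive times contains an $n$ with $\norm{\bm e_n}>r$. This includes the start $\bm a_0=\bm a_*$.

\item\label{main:cycle} Let $\beta>\beta_c$ be tame, with $\max_{[0,t_*]}F<\Delta$; both conditions hold near $\beta_c$. Then
\[
\bigl|\norm{\bm e_n}-t_*\bigr|\leq C\rho\quad\text{and}\quad\norm{\bm e_n+\bm e_{n+1}}\leq C\rho\qquad\text{for } n\geq C\log^2L .
\]
In other words, consecutive estimates lie on opposite sides of $\bm a_*$, at distance about $t_*$ from it.

\item\label{main:crit} Let $K$ and $\nu\in\Real$ be fixed, $q=\beta_c(L+\nu\sqrt L)+O(1)$, and $\bm a_0=\bm a_*$. Along any deterministic sequence of times with $L^{3/5}\leq n\leq L^{9/10}$,
\[
\sqrt L\,\norm{\bm e_n}^2\ \xrightarrow{\ \text{law}\ }\ \frac1b\Bigl(\nu+\sqrt{\tfrac\lambda2}\,\Lambda+\sqrt{2+\tfrac{\lambda(1-p)}2}\,\zeta\Bigr)_+,\qquad
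b\coloneqq\frac{2p}{\lambda A(0)}-\frac{B'(0)}p>0 .
\]
Here $\Lambda$ is the top eigenvalue of a symmetric $K\times K$ matrix $\bm G$ whose entries on and above the diagonal are independent centered Gaussians, of variance $2$ and $1$ respectively. The variable $\zeta\sim\mathcal N(0,1)$ is independent of $\bm G$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices~\ref{app:main} and \ref{app:crit}.
\end{proof}

The location of the threshold has a simple interpretation. Near $\bm a_*$, the displacements $P_i(\bm a_n)-\bm a_n$ are dominated by their off-support coordinates. They add up like orthogonal vectors, so $\mathcal M_n\approx|\mathcal I_n|\approx pq$. Their average removes a fraction $1/L$ of the error, so the extrapolated step multiplies the error by $1-\lambda pq/L$. The irrelevant coordinates thus keep the step finite, and thresholding then deletes the noise they carry.

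\section{Numerical Values}\label{sec:numbers}

This section evaluates the formulas above; it reports no simulations. If $\varphi$ is the standard normal density, then $A(0)=(1+\epsilon^2)p-2\epsilon\varphi(\epsilon)$ and $B'(0)=\epsilon\varphi(\epsilon)$. For $\lambda=1$ we obtain the following values.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$\epsilon/\sigma$ & $p$ & critical $q/L$ & variance factor $A(0)/p^2$ & $b$\\
\midrule
$0$ & $1$ & $2$ & $1$ & $2$\\
$1$ & $0.317$ & $6.30$ & $1.50$ & $3.45$\\
$1.3$ & $0.194$ & $10.33$ & $2.01$ & $4.00$\\
$2$ & $0.0455$ & $43.96$ & $5.57$ & $5.51$\\
\bottomrule
\end{tabular}
\end{center}

Wider hyperslabs allow longer windows, at the price of a larger variance for a given window. The experiments of \cite{SKTM} use $\epsilon=1.3\sigma$, $\lambda=1$ and $q/L\leq390/1024$, far below the threshold.

For hyperplanes with $\lambda=1$, hard thresholding and a strong signal, \eqref{eq:explicit} gives a limiting squared error of $\sigma^2/3$ at $q=4L$ and $2\sigma^2/3$ at $q=10L$. At $q=L$ it is zero. The choice $\epsilon=0$, $\lambda=1/2$ gives iterative thresholding with the classical Polyak step and target zero, applied to the row-normalized least-squares loss of the window. Its threshold is $q=4L$.

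\section{Conclusions}

Under Gaussian noise, the window of APGT has a critical length, reached when $2L/\lambda$ of its hyperslabs miss the unknown vector. We showed that (i) below it, thresholding makes the extrapolated step statistically accurate without feasibility of the true vector, (ii) above it, errors of the order of the noise persist, and (iii) the passage between the two regimes follows a random matrix law. Theorem~\ref{thm:main} assumes the correct sparsity level, and its last part assumes a start at the true vector. Removing these restrictions, and describing the orbits for ratios that are not tame, remain open.

\appendix

\section{Standard Tools}\label{app:tools}

The first three facts can be found in \cite{Vershynin}.
\begin{enumerate}
\item \textit{Bernstein's inequalities.} Let the $X_i$ be independent and centered. If their sub-exponential norms are at most $1$, then $\prob\{|\sum_ic_iX_i|>t\}\leq2\exp(-c\min\{t^2/\norm{\bm c}^2,t/\norm{\bm c}_\infty\})$. If $|X_i|\leq R$, then $\prob\{|\sum_iX_i|>t\}\leq2\exp\bigl(-t^2/(2\sum_i\expect X_i^2+2Rt/3)\bigr)$.
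\item \textit{Gaussian matrices.} With probability at least $1-2e^{-ct^2}$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie between $\sqrt{n_1}-\sqrt{n_2}-t$ and $\sqrt{n_1}+\sqrt{n_2}+t$.
\item \textit{Nets.} The unit ball and the unit sphere of $\Real^s$ have $\delta$-nets with at most $(3/\delta)^s$ points, for $\delta\leq1$.
\item \textit{Coppel's theorem} \cite{Coppel}. If a continuous self-map of a compact interval has no point of least period two, then each of its orbits converges to a fixed point.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:radial}}\label{app:radial}

The formulas for $A$ and $B$ make sense for $w>-1$. Gaussian integration by parts gives $A'=B$, and $A(w)\to0$ as $w\downarrow-1$. We have $B(w)=2Q(\epsilon/\sqrt{1+w})$, where the Gaussian tail $Q$ is decreasing and log-concave and its argument is convex in $w$. Hence $B'\geq0$ and $B'/B$ is nonincreasing. It follows that $B(w)\geq\int_{-1}^wB'\geq A(w)B'(w)/B(w)$, that is,
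\begin{equation}\label{eq:logconcave}
0\leq B'/B\leq B/A .
\end{equation}
Therefore
\begin{equation}\label{eq:kprime}
k'=-\frac1{\beta B}\frac{B'}B+\frac BA\Bigl(1-\frac{wB}A\Bigr)+\frac{wB'}A\ \geq\ \frac BA\,(1-k).
\end{equation}
So $k$ is strictly increasing wherever $k<1$, and $\inf_{w\geq w_0}k(w)\geq\min\{k(w_0),1\}$ for every $w_0$. Also $k(w)\to1+1/\beta$ as $w\to\infty$, so $k$ is bounded. Since $k(0)=(\lambda/2)(\beta_c/\beta)$ and $\lambda/2<1$, parts 1 and 2 follow.

For part 3, the value $k(w)$ at any fixed $w>0$ exceeds $\lambda/2$ when $\beta=\beta_c$, and hence for nearby $\beta$. Thus $t_*\to0$ as $\beta\downarrow\beta_c$. On $[0,t_*]$ we have $F'(t)=-m(t^2)-2t^2m'(t^2)\geq1-O(t_*^2)$, and by \eqref{eq:kprime}
\[
F'(t_*)=1-\frac8\lambda\,t_*^2k'(t_*^2)<1 .
\]
For $\beta$ near $\beta_c$, the map $F$ is therefore increasing on $[0,t_*]$, all orbits in $(0,t_*]$ increase to $t_*$, and $\beta$ is tame.

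Now let $\epsilon=0$ and $\lambda\geq1$. Then $k(w)=1/\beta+w/(1+w)$, which gives \eqref{eq:explicit}. With $z\coloneqq\lambda/2-1/\beta$ we get $F'(t_*)=1-8z(1-z)/\lambda$. This exceeds $-1$, because $\lambda=1$ and $z=1/2$ cannot both hold. Next,
\[
-m(w)=\frac{\lambda\beta-1+((\lambda-1)\beta-1)w}{1+(1+\beta)w}.
\]
Let $F_*\coloneqq\max_{[0,t_*]}F$. By part 2, $F$ maps $[0,F_*]$ into itself. We claim that $m(t^2)<0$ on this interval. This is clear if $(\lambda-1)\beta\geq1$. Otherwise the coefficient of $w$ in the numerator lies in $[-1,0)$, and the claim follows from $F_*^2\leq(\lambda\beta-1)^2/(4+4\beta)<\lambda\beta-1$.

A two-cycle $t_1<t_2$ in $[0,F_*]$ would thus satisfy $\lambda t_j=(t_1+t_2)k(t_j^2)$ for $j=1,2$. Subtraction gives $\lambda(1+t_1^2)(1+t_2^2)=(t_1+t_2)^2$, which forces $\lambda=1$ and $t_1t_2=1$. Addition then gives $1=k(t_1^2)+k(t_2^2)=1+2/\beta$, a contradiction. By Coppel's theorem, every orbit converges to $0$ or $t_*$. A positive orbit stays positive, and $F(t)>t$ on $(0,t_*)$, so its limit is $t_*$. \qed

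\section{Proof of Theorem~\ref{thm:below}}\label{app:below}

Put $\gamma_i\coloneqq L/\norm{\bm u_i}^2$, $\psi_i(\bm e)\coloneqq\psi(v_i+\bm u_i^\top\bm e)$, and
\[
f_n(\bm e)\coloneqq\frac1q\sum_{i\in\mathcal J_n}\gamma_i\psi_i(\bm e)^2,\qquad
\bm g_n(\bm e)\coloneqq\frac1q\sum_{i\in\mathcal J_n}\gamma_i\psi_i(\bm e)\bm u_i,\qquad
\tau_n(\bm e)\coloneqq\frac{\lambda f_n(\bm e)}{\norm{\bm g_n(\bm e)}^2}.
\]
The function $f_n$ is convex with gradient $2\bm g_n$. Substitution in Algorithm~\ref{algo} gives
\begin{equation}\label{eq:step}
\bm a_*-\bm x_n=\bm e_n-\tau_n(\bm e_n)\,\bm g_n(\bm e_n).
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $s=O(\bar K)$. With probability tending to one, for all $n\leq N$ and all $\bm e$ with $\norm{\bm e}_0\leq s$ and $w\coloneqq\norm{\bm e}^2\leq L$,
\begin{gather*}
|f_n(\bm e)-A(w)|\leq C\rho(1+w),\qquad \norm{\bm g_n(\bm e)-B(w)\bm e}_{(s)}\leq C\rho\sqrt{1+w},\\
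\bigl|\norm{\bm g_n(\bm e)}^2-B(w)^2w-A(w)/\beta\bigr|\leq C\rho(1+w).
\end{gather*}
\end{lemma}

\begin{proof}
By Appendix~\ref{app:tools}, we may assume that $|\gamma_i-1|\leq C\rho$ for all $i$, and that in every window the matrix with rows $(v_i,\bm u_i^\top)$ has norm at most $C\sqrt L$. Then $\sqrt{f_n}$ and $\bm g_n$ are $C$-Lipschitz on $\Real^L$. Replacing the $\gamma_i$ by $1$ changes $f_n$ by $O(\rho(1+w))$ and $\bm g_n$ by $O(\rho\sqrt{1+w})$ in norm, so we make this replacement.

Fix $n$, $\bm e$ and a unit vector $\bm h$. The variables $\psi_i^2/(1+w)$ and $\psi_i\bm u_i^\top\bm h/\sqrt{1+w}$ have bounded sub-exponential norms. Also $\expect\psi_i^2=A(w)$ and, by Gaussian integration by parts, $\expect\psi_i\bm u_i=B(w)\bm e$. Apply Bernstein's inequality, with $\bm h$ ranging over $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. This gives the first two bounds with failure probability $L^{-C'\bar K}$, where $C'$ can be made as large as needed by increasing $C$.

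Let $E$ be a set of $s$ indices that contains the support of $\bm e$. The input coordinates outside $E$ are independent of the $\psi_i$. Conditionally on the $\psi_i$, the part of $\bm g_n(\bm e)$ outside $E$ is therefore $\mathcal N(\bm 0,q^{-1}f_n(\bm e)\bm I_{L-s})$. Its squared norm is $f_n(\bm e)(1/\beta+O(\rho))$, with the same failure probability. The part inside $E$ has squared norm $B(w)^2w+O(\rho(1+w))$ by the second bound. This proves the third.

Finally, take a union bound over $n$ and over an $L^{-3}$-net of the admissible $\bm e$, which has $L^{O(s)}$ points. The Lipschitz bounds extend the estimates from the net to all admissible $\bm e$.
\end{proof}

We work on this event from now on. Since $A(0)\leq A(w)/(1+w)\leq1$, the lemma gives
\[
\tau_n(\bm e)=\bar\tau(w)(1+O(\rho)),\qquad \bar\tau\coloneqq\frac{\lambda A}{B^2w+A/\beta}\leq\lambda\beta,\qquad \bar\tau B=\frac\lambda k .
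\]
Write $w_n\coloneqq\norm{\bm e_n}^2$. Whenever the lemma applies to $\bm e_n$, \eqref{eq:step} yields
\begin{equation}\label{eq:radialstep}
\norm{\bm a_*-\bm x_n-m(w_n)\bm e_n}_{(s)}\leq C\rho\sqrt{1+w_n},\qquad
\norm{\bm a_*-\bm x_n}\leq(1+2\lambda\sqrt\beta)\sqrt{1+w_n}.
\end{equation}

Any mapping $T$ of type $(K,\bar K,\theta)$ satisfies
\begin{equation}\label{eq:T}
\norm{T(\bm x)^\circ-\bm x^\circ}\leq\norm{\bm x^\perp}_{(K)},\qquad
\norm{\bm a_*-T(\bm x)}_0\leq2\bar K+\theta^{-2}\norm{\bm a_*-\bm x}^2 .
\end{equation}
For the first bound, note that $K_*\leq K$. The support indices outside $J_{\bm x}^{(K)}$ can thus be matched with distinct off-support indices inside it, and these carry entries at least as large. For the second, an off-support entry survives only if it is among the $\bar K$ largest or has magnitude at least $\theta$.

Fix $\Gamma\geq1$ and let $V_n\coloneqq\norm{\bm e_n^\circ}+\Gamma\norm{\bm e_n^\perp}$. Suppose that $s\geq K$, that the lemma applies to $\bm e_n$, and that $\norm{\bm e_{n+1}}_0\leq s$. Then \eqref{eq:radialstep} and \eqref{eq:T} give
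\begin{align*}
\norm{\bm e_{n+1}^\perp}&\leq\norm{\bm x_n^\perp}_{(s)}\leq|m(w_n)|\norm{\bm e_n^\perp}+C\rho\sqrt{1+w_n},\\
\norm{\bm e_{n+1}^\circ}&\leq|m(w_n)|\bigl(\norm{\bm e_n^\circ}+\norm{\bm e_n^\perp}\bigr)+C\rho\sqrt{1+w_n}.
\end{align*}
Hence
\begin{equation}\label{eq:V}
V_{n+1}\leq(1+1/\Gamma)\,|m(w_n)|\,V_n+C\rho(1+V_n).
\end{equation}

These hypotheses persist, for every $\beta$, if $s$ is chosen properly. By Lemma~\ref{lem:radial}, there are $t_1\geq1$ and $\Gamma$ with $(1+1/\Gamma)\sup_{t\geq t_1}|m(t^2)|<1$. For large $L$, \eqref{eq:V} gives $V_{n+1}\leq V_n$ if $\norm{\bm e_n}\geq t_1$, and $V_{n+1}\leq C_1$ otherwise, with $C_1$ independent of $s$. As long as $\norm{\bm e_n}_0\leq s$ and $V_n\leq\max\{V_0,C_1\}=O(\sqrt{\bar K})$, the second bounds in \eqref{eq:radialstep} and \eqref{eq:T} give $\norm{\bm e_{n+1}}_0\leq C_2\bar K$, with $C_2$ independent of $s$. Increase $C_2$ so that also $\norm{\bm e_0}_0\leq C_2\bar K$, and take $s\coloneqq\lceil C_2\bar K\rceil$. By induction, \eqref{eq:radialstep} holds for all $n\leq N$, and so does \eqref{eq:V} for each fixed $\Gamma$.

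\begin{enumerate}
\item If $\beta<\beta_c$, choose $\Gamma$ with $(1+1/\Gamma)\sup|m|<1$. Then $V_{n+1}\leq(1-c)V_n+C\rho$, which proves the claim.
\item Clipping replaces $\tau_n$ by $\min\{\tau_n,1\}$. The argument is unchanged, with $m$ replaced by $1-\min\{\lambda/k,B\}\in[0,1-c]$.
\item By Lemma~\ref{lem:uniform} at $\bm e=\bm 0$ and the Lipschitz bounds, $f_n(\bm e)$ and $\norm{\bm g_n(\bm e)}$ lie between two positive constants on a ball of fixed radius in $\Real^L$. If $\bm e_n$ is in this ball, the step has length $\lambda f_n/\norm{\bm g_n}\geq c$. So $\bm e_n$ and $\bm e_{n+1}$ cannot both be small. \qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}, Parts \ref{main:sub}--\ref{main:cycle}}\label{app:main}

Under Assumption~\ref{ass}.\ref{ass:exact}, $\norm{\bm x-\bm a_*}_\infty<\Delta$ implies $T_n(\bm x)=\bm x^\circ$. Let $r$ be any fixed radius with $\max_{[0,r]}F<\Delta$. By \eqref{eq:radialstep},
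\begin{equation}\label{eq:lock}
\norm{\bm e_n}\leq r\quad\Longrightarrow\quad\bm a_{n+1}=\bm x_n^\circ\in M_*\quad\text{and}\quad\bm e_{n+1}=m(w_n)\bm e_n^\circ+O(\rho).
\end{equation}
This says nothing about errors of order $\rho$, which we treat next.

Fix a large constant $C_0$, and let $\mathcal B$ be the ball of radius $C_0\rho$ about the origin of $M_*$. Call a time $n$ \textit{quiet} if $\bm e_n\in\mathcal B$. We may assume that $|v_i|\leq C\sqrt{\log L}$ and $\norm{\bm u_i^\circ}\leq C\sqrt{K\log L}$ for all $i$. Since $K\leq L^{1/3}$, we then have $|\bm u_i^\top\bm e|\leq L^{-1/7}$ on $\mathcal B$. For $\bm e,\bm e'\in\mathcal B$,
\begin{equation}\label{eq:secant}
\bm g_n^\circ(\bm e)-\bm g_n^\circ(\bm e')=\bar{\bm H}(\bm e-\bm e'),\qquad\norm{\bar{\bm H}-p\bm I_K}=o(1),
\end{equation}
uniformly in $n,\bm e,\bm e'$. Indeed, $\bar{\bm H}=q^{-1}\sum_i\gamma_id_i\bm u_i^\circ\bm u_i^{\circ\top}$, where the difference quotient $d_i$ of $\psi$ lies between the indicators of $\{|v_i|>\epsilon+L^{-1/7}\}$ and $\{|v_i|\geq\epsilon-L^{-1/7}\}$. Each indicator selects $(p+o(1))q$ inputs, independently of their values. The singular value bounds of Appendix~\ref{app:tools} then give \eqref{eq:secant}.

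Define
\[
Y_n\coloneqq\frac q{\sqrt K}\norm{\bm g_n^\circ(\bm e_n)},\qquad D_i\coloneqq(1+|v_i|)\frac{\norm{\bm u_i^\circ}}{\sqrt K},\qquad\kappa_0\coloneqq|1-\lambda\beta p| .
\]
At a quiet time, $Y_n\leq L$ and $\bm e_{n+1}=\bm e_n-(\lambda\beta+o(1))\bm g_n^\circ(\bm e_n)$. If $n+1$ is also quiet, \eqref{eq:secant} gives $\norm{\bm g_n^\circ(\bm e_{n+1})}=(\kappa_0+o(1))\norm{\bm g_n^\circ(\bm e_n)}$. Moving the window adds sample $n+1$ and drops sample $n+1-q$. Hence, for two consecutive quiet times,
\begin{align}
\bigl|Y_{n+1}-(\kappa_0+o(1))Y_n\bigr|&\leq2D_{n+1}+2D_{n+1-q},\label{eq:Y1}\\
Y_{n+1}&\geq\tfrac12(|v_{n+1}|-\epsilon-1)\frac{\norm{\bm u_{n+1}^\circ}}{\sqrt K}-(\kappa_0+1)Y_n-2D_{n+1-q}.\label{eq:Y2}
\end{align}

\medskip\noindent\textit{Part \ref{main:sub}.}
By Theorem~\ref{thm:below}, all times after $C\log L$ are quiet. Here $\kappa_0<1$ and $D_i\leq C\log L$, so \eqref{eq:Y1} gives $Y_n\leq C\log L$ after a further $C\log L$ steps.

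Since $\norm{\bm g_n^\circ(\bm 0)}\leq C\rho$, \eqref{eq:secant} shows that $\bm e^\top\bm g_n^\circ(\bm e)>0$ on the boundary of $\mathcal B$ if $C_0$ is large. Thus $f_n$ has a unique minimizer $\hat{\bm e}_n=\bm a_*-\hat{\bm a}_n$ over $M_*$, and it lies in $\mathcal B$. Two more uses of \eqref{eq:secant} give
\[
\norm{\bm e_n-\hat{\bm e}_n}\leq\frac2p\norm{\bm g_n^\circ(\bm e_n)}\leq C\sqrt K\,\frac{\log L}L,\qquad\hat{\bm e}_n=-(p\bm I_K+o(1))^{-1}\bm g_n^\circ(\bm 0).
\]
For fixed $K$, the central limit theorem shows that $\sqrt q\,\bm g_n^\circ(\bm 0)$ converges in law to $\mathcal N(\bm 0,A(0)\bm I_K)$.

\medskip\noindent\textit{Part \ref{main:super}.}
On $[0,r]$ we have $|m(t^2)|\geq1+2c$. Suppose that $\norm{\bm e_n}\leq r$ throughout a stretch of times. By \eqref{eq:lock}, $\bm e_n\in M_*$ after the first of them. If $C_0$ is large, an error in $M_*$ of norm above $C_0\rho$ then grows by a factor $1+c$ at each step. So all times of the stretch are quiet, except possibly the first one and the last $C\log L$. It remains to exclude long runs of quiet times. The argument uses the fact that $Y_n$ is determined before sample $n+1$ arrives.

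Now $\kappa_0>1$. Fix $\kappa\in(1,\kappa_0)$ and put
\[
j_0\coloneqq\lceil\log_\kappa L\rceil+2,\qquad Y_*\coloneqq1+16\sum_{j\geq1}(j+1)\kappa^{-j},\qquad v_*\coloneqq\epsilon+1+4\bigl((\kappa_0+2)Y_*+8\bigr).
\]
A \textit{trial} at time $n$ covers the times $n,\dots,n+j_0$. Call it \textit{prepared} if $D_{n+j-q}\leq4j$ for $1\leq j\leq j_0$. Call it \textit{successful} if $D_{n+j}\leq4j$ for $2\leq j\leq j_0$ and, in addition,
\[
D_{n+1}\leq4\ \ \text{when }Y_n\geq Y_*,\qquad\quad |v_{n+1}|\geq v_*\ \text{and}\ \norm{\bm u_{n+1}^\circ}\geq\sqrt K/2\ \ \text{when }Y_n<Y_* .
\]
Suppose that all the times of a prepared and successful trial are quiet. Either $Y_n\geq Y_*$, or \eqref{eq:Y2} gives $Y_{n+1}\geq Y_*$. From that time on, \eqref{eq:Y1} gives $Y_{n+j}\geq\kappa Y_{n+j-1}-16j$. By the choice of $Y_*$ we get $Y_{n+j_0}\geq\kappa^{j_0-1}>L$, which is impossible at a quiet time.

Since $\expect D_i^2\leq4$ and $\sum_j1/(4j^2)<1/2$, Markov's inequality shows that a trial is prepared with probability at least $1/2$. Given the data up to time $n$, it is successful with probability at least $c$, because the samples after $n$ are fresh and $\prob\{\norm{\bm u_i^\circ}\geq\sqrt K/2\}$ is bounded below uniformly in $K$.

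Place $C\log L$ trials one after another. Their total length is $O(\log^2L)<q$. Thus the events of being prepared are independent and are determined before the first trial starts. The probability that no trial is both prepared and successful is therefore at most $(1-c/2)^{C\log L}$. For large $C$, a union bound over the $N$ starting times completes the proof.

\medskip\noindent\textit{Part \ref{main:cycle}.}
Let $F_*\coloneqq\max_{[0,t_*]}F\geq t_*$. Since $(0,F_*]=F((0,t_*])$, tameness implies that all orbits in $(0,F_*]$ converge to $t_*$. In particular $F>0$ there. Choose $t_0\in(F_*,\Delta)$ with $F>0$ on $(0,t_0]$. As $F(t)<t$ for $t>t_*$, we have $\max_{[0,t_0]}F<t_0$, and all orbits in $(0,t_0]$ converge to $t_*$.

By Lemma~\ref{lem:radial} and \eqref{eq:V}, with a large $\Gamma$, the quantity $V_n$ decreases geometrically while $\norm{\bm e_n}>t_0$. So $\norm{\bm e_n}\leq t_0$ within $C\log L$ steps. By \eqref{eq:lock}, at all later times
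\[
\bm e_n\in M_*,\qquad\norm{\bm e_n}\leq t_0,\qquad\norm{\bm e_{n+1}}=F(\norm{\bm e_n})+O(\rho).
\]
By part~\ref{main:super}, the norm enters $[t_*/2,t_0]$ within $C\log^2L$ further steps.

Since $|F'(t_*)|<1$, the map $F$ is a contraction on a neighborhood of $t_*$, and by compactness its orbits converge uniformly on $[t_*/2,t_0]$. After a bounded number of steps, $\norm{\bm e_n}$ is thus inside that neighborhood. After $C\log L$ more, it is within $C\rho$ of $t_*$ and stays so. Then $m(w_n)=-1+O(\rho)$, and \eqref{eq:lock} gives $\bm e_n+\bm e_{n+1}=O(\rho)$. \qed

\section{Proof of Theorem~\ref{thm:main}, Part \ref{main:crit}}\label{app:crit}

The inequality $b>0$ follows from \eqref{eq:logconcave} and $\lambda<2$. Identify $M_*$ with $\Real^K$, let $\tO$ hide powers of $\log L$, and put $\delta_L\coloneqq L^{-11/20}$. The estimates in Steps 1 and 2 are uniform over $n\leq L^{9/10}$ and over $\bm e\in M_*$ with $\norm{\bm e}\leq L^{-1/5}$. We prove them for fixed $(n,\bm e)$, with failure probability smaller than any power of $L$. An $L^{-3}$-net and the Lipschitz bounds of Lemma~\ref{lem:uniform} then give uniformity. As before, $w=\norm{\bm e}^2$.

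Write $\bm u_i^\perp=\sqrt{L\ell_i}\,\bm\omega_i$ with $\norm{\bm\omega_i}=1$. The objects $(v_i,\bm u_i^\circ)$, $\ell_i$ and $\bm\omega_i$ are independent. The variable $\ell_i-1$ has mean $-K/L$ and sub-exponential norm $O(L^{-1/2})$. Also $\gamma_i=2-\ell_i+\tO(1/L)$ and $\gamma_i\ell_i=1+\tO(1/L)$. Hence, by Bernstein's inequality, for any functions $X_i$ of $(v_i,\bm u_i^\circ)$,
\begin{equation}\label{eq:weights}
\frac1q\sum_{i\in\mathcal J_n}(\ell_i-1)X_i\quad\text{and}\quad\frac1q\sum_{i\in\mathcal J_n}(\gamma_i-1)X_i\quad\text{are}\quad\tO(1/L)\max_i|X_i| .
\end{equation}
The limit law comes from two statistics of the first window:
\[
\bm H\coloneqq\frac1q\sum_{i\in\mathcal J_0}1_{\{|v_i|>\epsilon\}}\bm u_i^\circ\bm u_i^{\circ\top},\qquad
\chi\coloneqq\frac{\norm{\sum_{i\in\mathcal J_0}\psi(v_i)\bm u_i^\perp}^2}{\sum_{i\in\mathcal J_0}\psi(v_i)^2}.
\]
The denominator vanishes only with exponentially small probability. Otherwise, given all the $(v_i,\bm u_i^\circ)$, the variable $\chi$ is chi-square with $L-K$ degrees of freedom.

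\medskip\noindent\textit{Step 1: the gradient on the support.} We show that
\begin{equation}\label{eq:on}
\bm g_n^\circ(\bm e)=\bm g_n^\circ(\bm 0)+\bigl(\bm H+B'(0)w\bm I\bigr)\bm e+\tO(\delta_L)\bigl(\norm{\bm e}+L^{-1/2}\bigr).
\end{equation}
By \eqref{eq:weights}, dropping the weights $\gamma_i$ from $\bm g_n^\circ(\bm e)-\bm g_n^\circ(\bm 0)$ costs $\tO(\norm{\bm e}/L)$. Each summand is then $1_{\{|v_i|>\epsilon\}}\bm u_i^\circ\bm u_i^{\circ\top}\bm e+\bm X_i$, where
\[
\norm{\bm X_i}\leq\norm{\bm e}\norm{\bm u_i^\circ}^2\,1_{\{||v_i|-\epsilon|\leq|\bm u_i^\top\bm e|\}},\qquad\expect\bm X_i=(B(w)-p)\bm e,\qquad\expect\norm{\bm X_i}^2=O(\norm{\bm e}^3).
\]
Truncate at $\norm{\bm u_i^\circ}\leq\log L$ and apply the second Bernstein inequality. The average of the $\bm X_i$ differs from its mean by $\tO(\norm{\bm e}^{3/2}L^{-1/2}+\norm{\bm e}/L)=\tO(L^{-3/5})\norm{\bm e}$. Moreover, $B(w)-p=B'(0)w+O(L^{-4/5})$. Finally, passing from $\mathcal J_0$ to $\mathcal J_n$ exchanges $n$ summands of $\bm H$ for independent copies, which changes it by $\tO(\sqrt n/L)=\tO(\delta_L)$. This proves \eqref{eq:on}.

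\medskip\noindent\textit{Step 2: the gradient off the support.} We show that
\begin{equation}\label{eq:off}
\norm{\bm g_n^\perp(\bm e)}^2/f_n(\bm e)=\chi/q+\tO(\delta_L).
\end{equation}
Let $\bm\Omega$ have columns $\bm\omega_i$, $-q<i\leq L^{9/10}$. It is within $\tO(L^{-1/2})$, in norm, of the Gaussian matrix with columns $\bm u_i^\perp/\sqrt L$. Bernstein's inequality for the latter matrix gives, for deterministic vectors $\bm c,\bm c'$,
\begin{equation}\label{eq:JL}
(\bm\Omega\bm c)^\top\bm\Omega\bm c'=\bm c^\top\bm c'+\tO(L^{-1/2})\norm{\bm c}\norm{\bm c'}.
\end{equation}
The same then holds for vectors independent of $\bm\Omega$.

Take $c_i\coloneqq\gamma_i\sqrt{\ell_i}\,\psi_i(\bm e)1_{\{i\in\mathcal J_n\}}$ and $c_i'\coloneqq\sqrt{\ell_i}\,\psi(v_i)1_{\{i\in\mathcal J_0\}}$. These vectors are independent of $\bm\Omega$ and have norms of order $\sqrt L$. Their difference has norm $\tO(\sqrt n+\sqrt L\norm{\bm e}+1)$. So the unit vectors $\hat{\bm c},\hat{\bm c}'$ in their directions are at distance $\tO(L^{-1/20})$. Applying \eqref{eq:JL} to the orthogonal pair $\hat{\bm c}-\hat{\bm c}'$, $\hat{\bm c}+\hat{\bm c}'$ gives $\norm{\bm\Omega\hat{\bm c}}^2=\norm{\bm\Omega\hat{\bm c}'}^2+\tO(\delta_L)$. On the other hand, $\gamma_i\ell_i=1+\tO(1/L)$ and \eqref{eq:weights} give, respectively,
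\[
\frac{\norm{\bm g_n^\perp(\bm e)}^2}{f_n(\bm e)}=\frac Lq\norm{\bm\Omega\hat{\bm c}}^2\bigl(1+\tO(1/L)\bigr),\qquad\norm{\bm\Omega\hat{\bm c}'}^2=\frac\chi L\bigl(1+\tO(1/L)\bigr).
\]
This proves \eqref{eq:off}.

\medskip\noindent\textit{Step 3: a cubic recursion.}
By \eqref{eq:on} and Lemma~\ref{lem:uniform}, $\norm{\bm g_n^\circ(\bm e)}^2/f_n(\bm e)=p^2w/A(0)+\tO(L^{-7/10})$. Adding \eqref{eq:off} gives $\lambda/\tau_n(\bm e)$. With the stated value of $q$, we obtain
\[
p\,\tau_n(\bm e)=2\Bigl(1+\frac\nu{\sqrt L}-\Bigl(\frac\chi L-1\Bigr)-\frac{2pw}{\lambda A(0)}\Bigr)+\tO(\delta_L).
\]
Put $\eta\coloneqq2/\sqrt L$ and $\bm W\coloneqq\sqrt L(\bm H/p-\bm I)+\bigl(\nu-\sqrt L(\chi/L-1)\bigr)\bm I$. Then
\[
\tau_n(\bm e)\bigl(\bm H+B'(0)w\bm I\bigr)=2\bm I+\eta\bm W-2bw\bm I+\tO(\delta_L).
\]
Let $\bm z_n\coloneqq-\bm H^{-1}\bm g_n^\circ(\bm 0)=\tO(L^{-1/2})$ and $\bm d_n\coloneqq\bm e_n-\bm z_n$. As long as $\norm{\bm e_n}\leq L^{-1/5}$, the iterates stay in $M_*$ by \eqref{eq:lock}, and \eqref{eq:step} and \eqref{eq:on} give
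\[
\bm d_{n+1}=-(\bm I+\eta\bm W-2bw_n\bm I)\bm d_n+(\bm z_n-\bm z_{n+1})+\tO(\delta_L)\bigl(\norm{\bm e_n}+L^{-1/2}\bigr).
\]
Define $\bm s_n\coloneqq\sum_{j<n}(-1)^{j+1}(\bm z_j-\bm z_{j+1})$. The vector $q\bm H\bm s_n$ is a sum of $2n$ independent symmetric terms $\pm\gamma_i\psi(v_i)\bm u_i^\circ$, so $\bm s_n=\tO(\delta_L)$.

Set $\bm h_n\coloneqq(-1)^n\bm d_n-\bm s_n$ and $\mathcal E_n\coloneqq b\sqrt L\norm{\bm h_n}^2$. Then $\norm{\bm e_n}=\norm{\bm h_n}+\tO(L^{-1/2})$ and $w_n=\norm{\bm h_n}^2+\tO(L^{-7/10})$. With $\varepsilon_L\coloneqq L^{-1/25}$, the recursion becomes
\begin{equation}\label{eq:cubic}
\bm h_{n+1}=\bigl(\bm I+\eta(\bm W-\mathcal E_n\bm I)\bigr)\bm h_n+\eta\bm r_n,\qquad\norm{\bm r_n}\leq\varepsilon_L\bigl(\norm{\bm h_n}+L^{-1/2}\bigr),
\end{equation}
and it starts from $\bm h_0=\bm H^{-1}\bm g_0^\circ(\bm 0)$.

\medskip\noindent\textit{Step 4: the law of the coefficients.}
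A summand of $\bm H$ has variance $p$ off the diagonal and $3p-p^2$ on it. Distinct diagonal entries have covariance $p-p^2$, and all other pairs of distinct upper triangular entries are uncorrelated. So $\sqrt q(\bm H-p\bm I)$ converges in law to $\sqrt p\,\bm G+\sqrt{p(1-p)}\,\zeta'\bm I$, with $\zeta'$ standard normal and independent of $\bm G$. Independently, $\sqrt L(\chi/L-1)$ converges to $\mathcal N(0,2)$. Since $L/(pq)\to\lambda/2$,
\[
\bm W\ \xrightarrow{\ \text{law}\ }\ \sqrt{\lambda/2}\;\bm G+\Bigl(\nu+\sqrt{2+\lambda(1-p)/2}\;\zeta\Bigr)\bm I .
\]
By \eqref{eq:weights}, the weights in $\bm g_0^\circ(\bm 0)$ are negligible. Its summands are odd in $v_i$, while those of $\bm H$ are even. Hence $\sqrt L\bm h_0$ converges, jointly with $\bm W$, to a nondegenerate isotropic Gaussian vector that is independent of the limit of $\bm W$.

\medskip\noindent\textit{Step 5: solving the recursion.}
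Let $\Lambda_1\geq\Lambda_2\geq\dots$ be the eigenvalues of $\bm W$. Let $\alpha_n$ be the magnitude of the component of $\bm h_n$ along the top eigenvector, and let $\varrho_n\alpha_n$ be the norm of the remaining part. By Step 4, for a small fixed $\delta>0$ and large $L$, the event
\[
\norm{\bm W}\leq1/\delta,\qquad|\Lambda_1|\geq\delta,\qquad\Lambda_1-\Lambda_2\geq\delta,\qquad\delta\leq\sqrt L\,\alpha_0\leq\sqrt L\norm{\bm h_0}\leq1/\delta
\]
has probability as close to one as we wish. (For $K=1$, omit the gap condition.) We work on it and let constants depend on $\delta$.

The matrix in \eqref{eq:cubic} is positive definite, with norm $1+\eta(\Lambda_1-\mathcal E_n)$. If $\mathcal E_n\geq(\Lambda_1)_++3\varepsilon_L$, then $\norm{\bm h_n}\geq L^{-1/2}$ and therefore $\norm{\bm h_{n+1}}\leq\norm{\bm h_n}$. Otherwise $\mathcal E_{n+1}\leq\mathcal E_n+O(\eta)$. Since $\mathcal E_0=O(L^{-1/2})$, induction gives
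\begin{equation}\label{eq:upper}
\mathcal E_n\leq(\Lambda_1)_++4\varepsilon_L .
\end{equation}
In particular $\norm{\bm e_n}=O(L^{-1/4})$, so \eqref{eq:cubic} remains valid up to time $L^{9/10}$. If $\Lambda_1\leq-\delta$, then \eqref{eq:upper} already shows that $\mathcal E_n\to0$.

Suppose that $\Lambda_1\geq\delta$. We claim that $\alpha_n\geq\delta L^{-1/2}$ and $\varrho_n\leq\delta^{-2}$ for all $n$. These bounds hold at $n=0$. When they hold at $n$, we have $\norm{\bm r_n}=O(\varepsilon_L)\alpha_n$, and so
\[
\alpha_{n+1}=\bigl(1+\eta(\Lambda_1-\mathcal E_n+O(\varepsilon_L))\bigr)\alpha_n,\qquad\varrho_{n+1}\leq(1-\eta\delta/2)\varrho_n+O(\eta\varepsilon_L).
\]
Thus the bound on $\varrho_n$ persists. So does the bound on $\alpha_n$, since $\alpha_n$ increases if $\mathcal E_n\leq\delta/2$, and $\alpha_n\geq cL^{-1/4}$ otherwise.

After $O(\sqrt L\log L)$ steps we have $\varrho_n=O(\varepsilon_L)$, and hence $\mathcal E_n=b\sqrt L\alpha_n^2+O(\varepsilon_L)$. Fix $\delta'>0$. While $b\sqrt L\alpha_n^2\leq\Lambda_1-\delta'$, the number $\alpha_n$ grows by a factor of at least $1+\eta\delta'/2$ per step. That level is therefore reached in $O(\sqrt L\log L)$ further steps. Afterwards $b\sqrt L\alpha_n^2$ cannot fall more than $O(\eta)$ below it.

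Together with \eqref{eq:upper}, this shows that $\mathcal E_n-(\Lambda_1)_+\to0$ in probability for $L^{3/5}\leq n\leq L^{9/10}$. Since $b\sqrt L\norm{\bm e_n}^2=\mathcal E_n+o(1)$, Step 4 completes the proof. \qed

\end{document}
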